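# On the Cost and Order of Mixed $H_2/l_1$ Optimal Control with Unit Circle Zeros in the $H_2$ Channel

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The discrete-time single-input single-output (SISO) mixed $H_2/l_1$ problem with two channels and rational data is studied as the $l_1$ bound $\gamma$ tends to infinity. The $l_1$ channel has no zeros on the unit circle. The $H_2$ channel has such zeros, with highest multiplicity $M$ and lowest multiplicity $m$, and satisfies a generic non-cancellation condition at them. It is shown that the excess $H_2$ cost is asymptotic to a constant times $\gamma^{-1/M}$, while the order of the optimal controller is asymptotic to a constant times $\gamma^{(M+1)/(M(m+1))}$. Both constants are identified. For an undamped oscillator they are explicit, and they are discontinuous at every frequency that is a rational multiple of $\pi$.

**Keywords**: Optimal control, mixed $H_2/l_1$ control, controller order, duality theory.

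## I. INTRODUCTION

The Youla parameterisation makes every closed-loop map an affine function of one stable parameter $Q$. In mixed $H_2/l_1$ control, $Q$ is chosen to minimise the $H_2$-norm of a map $T_2-QV_2$ while the $l_1$-norm of a map $T_1-QV_1$ is kept below a level $\gamma$. Unlike in pure $H_2$ design, the order of the resulting controller is not bounded by the order of the plant.

When the two maps coincide, Voulgaris [9] used duality to reduce the problem to a finite dimensional one. For the companion $l_1/H_2$ problem, Salapaka, Dahleh & Voulgaris [7] showed that the optimal impulse response is finite and bounded its length a priori. Multi-block problems were dualised by Elia & Dahleh [5]. Convergent upper and lower approximations were given in [11] and [8], and Wu, Chen & Chu [10] used those of [11] to derive the dual of the general SISO problem.

The formulation in [10], [11] restricts the zeros of $V_1$ but leaves those of $V_2$ free. It therefore admits unit circle zeros in the $H_2$ channel alone, which is impossible when the two maps coincide. Such zeros arise when the control effort for a plant with integrators or undamped modes is minimised under a bound on the output peak. In general the $l_1$ constraint then remains active however large $\gamma$ is. This raises a question which appears not to have been considered: how much is gained by relaxing the constraint, and how large does the optimal controller become?

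The closest result concerns the gain. For a polynomial $f$ without zeros in the open disc, Dayan & Hartz [4] proved that $\inf\{\|1-Qf\|_2^2:\|Q\|_{H_\infty}\le\gamma\}$ lies between two constant multiples of $\gamma^{-1/M}$, where $M\ge1$ is the highest multiplicity of a unit circle zero. Their test functions also obey an $l_1$ bound, so the cost exponent below is theirs in that special case. Their theorem gives no asymptotic constant and does not concern the order of the minimiser. The related problem in which the degree of $Q$ is prescribed is that of optimal polynomial approximants [1].

Both parts of the question are answered here, for rational data satisfying a generic non-cancellation condition. The excess cost $g(\gamma)$ and the length $D(\gamma)$ of the optimal $l_1$ channel are shown to satisfy
$$g(\gamma)\sim\Lambda\gamma^{-1/M},\qquad D(\gamma)\sim\tau\Big(\frac{2M}{\Lambda}\Big)^{\frac1{m+1}}\gamma^{\frac{M+1}{M(m+1)}},$$
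where $m$ is the lowest multiplicity. Thus the highest multiplicity sets the cost and the shadow price of the constraint, and the lowest multiplicity converts that price into an order. The approximations of [10], [11] are also shown to become accurate at truncation lengths of order $\gamma^{1/M}$, which is far below $D(\gamma)$ when $m<M$.

The constants $\Lambda$ and $\tau$ come from two continuous-time problems. Scalar problems of this kind go back to Berkovitz & Pollard [2], and compactness of the support in higher order variational problems was studied by Bernis [3]. The averaged norm used below is of the type that appears in time-optimal damping of oscillators [6]. The iteration of local energy inequalities is a standard device of elliptic theory.

## II. Notation and mathematical preliminaries

The spaces $l_1$, $l_2$ and $l_\infty$ consist of real sequences on $t\ge0$, extended by zero. Two-sided and complex sequences are also used. A sequence $x$ is identified with $\sum_t x[t]\lambda^t$, with square brackets for coefficients and round brackets for values. The operator $\Gamma_N$ retains the coefficients $0,\dots,N$, and $\nabla=1-\lambda$. The letter $C$ denotes positive constants independent of $\gamma$.

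A *filter* $A$ is a rational function without poles on $|\lambda|=1$. Its Laurent coefficients there are $O(\vartheta^{|t|})$ for some $\vartheta<1$, and it acts on bounded two-sided sequences by convolution. Its adjoint $A^*$ equals $\bar A$ on the circle. Products with $\zeta^{\pm t}$ or with cut-off functions are pointwise. For $|\zeta|=1$,
$$(1-\lambda/\zeta)(\zeta^{-t}a)=\zeta^{-t}\nabla a. \tag{1}$$

Let $\zeta_1,\dots,\zeta_p$ be distinct points of the circle, forming a set closed under conjugation. Let $X$ be the real space of all $a\in\mathbb C^p$ with $a_i=\bar a_j$ whenever $\zeta_i=\bar\zeta_j$. On $X$ define
$$a\cdot b=\sum_j a_j\bar b_j,\qquad \pi_t(a)=\sum_ja_j\zeta_j^{-t},\qquad \rho(a)=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}|\pi_{t_0+t}(a)|. \tag{2}$$
By almost periodicity, the limit exists uniformly in $t_0$ and does not depend on it. Since $\rho(a)\ge|a_j|$, $\rho$ is a norm.

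Three standard facts are collected below. The first two follow from the decay of the coefficients of a filter. The third follows from (2) and the orthogonality of distinct frequencies, by approximation with step functions.

*Lemma 1:* Let $A$ be a filter.

(a) If $\phi$ is a bounded sequence with $|\nabla\phi|=O(1/\ell)$, then $\|A(\phi u)-\phi Au\|_2=O(\|u\|_2/\ell)$.

(b) Let the sequences $a^n$ be bounded by a power of $n$. Suppose that $a^n[t]=\alpha(t/n)+o(1)$ locally uniformly for $t/n\in(0,\infty)$, with $\alpha$ continuous. Then, for $|\zeta|=1$, $A(\zeta^{-t}a^n)[t]=A(\zeta)\alpha(t/n)\zeta^{-t}+o(1)$ in the same sense.

(c) For a compact interval $I$ and continuous $\alpha:I\to X$,
$$\frac1n\sum_{t/n\in I}|\pi_{t_0+t}(\alpha(t/n))|\to\int_I\rho(\alpha),\qquad \frac1n\sum_{t/n\in I}\pi_{t_0+t}(\alpha(t/n))^2\to\int_I\alpha\cdot\alpha,$$
uniformly in $t_0$ and for $\alpha$ in compact subsets of $C(I,X)$.

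## III. Mixed $H_2/l_1$ problem with unit circle zeros

Write $\Psi=T_1-QV_1$ and $\Phi=T_2-QV_2$, and consider
$$\mu(\gamma)=\inf\{\|\Phi\|_2^2:\ Q\in l_1,\ \|\Psi\|_1\le\gamma\},\qquad \gamma>\inf_Q\|\Psi\|_1. \tag{3}$$
The first two assumptions are as follows.

**(A1)** $T_1,T_2$ are real rational functions without poles in the closed unit disc. $V_1$ is a real monic polynomial whose zeros $\lambda_i$ lie in the open unit disc.

**(A2)** $V_2$ is a nonzero real polynomial whose unit circle zeros are $\zeta_1,\dots,\zeta_p$, $p\ge1$, with multiplicities $m_j$.

Put $M=\max m_j$ and $m=\min m_j$. The following bound is from [11].

*Lemma 2:* If $\|\Psi\|_1\le\gamma$, then $\|Q\|_1\le L=(\|T_1\|_1+\gamma)/\prod_i(1-|\lambda_i|)$.

Factor $V_2=BU$, where $B$ is a real finite Blaschke product and $U$ is a real polynomial without zeros in the open disc. Decompose $T_2=\Phi_0+BF$ with $F\in l_2$ and $\Phi_0\perp Bl_2$. Both $F$ and $\Phi_0$ are stable and rational. With $e=F-QU$ and $\mu_\infty=\|\Phi_0\|_2^2$,
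$$\Phi=\Phi_0+Be,\qquad \|\Phi\|_2^2=\mu_\infty+\|e\|_2^2. \tag{4}$$
The excess cost is $g(\gamma)=\mu(\gamma)-\mu_\infty$. The last assumption says that no unit circle pole cancels in the formal $H_2$ optimal parameter $F/U$.

**(A3)** $F(\zeta_j)\ne0$ for all $j$.

Assumptions (A1)–(A3) are in force throughout. Define
$$H=\frac U{V_1},\quad H_j=\frac{H}{(1-\lambda/\zeta_j)^{m_j}},\quad c_j=|H_j(\zeta_j)|^2,\quad v_j=-\frac{F(\zeta_j)}{H_j(\zeta_j)},\quad W_j=\frac{H_j^*H_j}{c_j}.$$
Put $K=H^*H$ and $R=HT_1-F$, so that $H\Psi=R+e$. The *amplitude* of $\Psi$ at $\zeta_j$ is the sequence $a_j=\zeta_j^t\,W_j\Psi$, which decays exponentially as $t\to-\infty$. By (1),
$$\nabla^{m_j}a_j=d_j+\zeta_j^t\,H_j^*e/c_j, \tag{5}$$
$$(-1)^{m_j}c_j\nabla^{2m_j}a_j[t+m_j]=\zeta_j^t(K\Psi)[t]. \tag{6}$$
Here $d_j=\zeta_j^tH_j^*R/c_j$ is a fixed exponentially decaying sequence with $\sum_td_j[t]=v_j$. The function $\sum_jW_j$ is positive on the circle and equals $1$ at every $\zeta_j$. Its reciprocal $A_0$ is therefore a filter, and
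$$\Psi=A_0\sum_j\zeta_j^{-t}a_j,\qquad A_0(\zeta_j)=1. \tag{7}$$

Two limit problems can now be constructed. Put $|a|_c^2=\sum c_j|a_j|^2$. Let $X_k\subset X$ consist of the vectors supported on $\{j:m_j=k\}$, and let $v^k$ be the coordinate projection of $v$ onto $X_k$. Let $\mathcal A_k$ be the set of integrable functions $\alpha:[0,\infty)\to X_k$ with weak derivative $\alpha^{(k)}\in L_2$ and
$$\alpha^{(i)}(0)=0\quad(0\le i<k-1),\qquad \alpha^{(k-1)}(0)=v^k.$$
The first problem is
$$\Lambda=\inf\Big\{\int_0^\infty|\alpha^{(M)}|_c^2:\ \alpha\in\mathcal A_M,\ \int_0^\infty\rho(\alpha)\le1\Big\}. \tag{8}$$
Replacing $\alpha(s)$ by $b^{M-1}\alpha(s/b)$ multiplies the two integrals by $b^{-1}$ and $b^M$. Hence $\Lambda<\infty$. If $\Lambda$ were zero, a minimising sequence would tend locally uniformly to $v^Ms^{M-1}/(M-1)!$, which is not integrable. Hence $\Lambda>0$.

Call $j$ *low* if $m_j=m$, and *high* otherwise. On $X_m$ define the quotient norm
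$$\rho_-(a)=\min\{\rho(a+b):\ b\in X,\ b_j=0\text{ for all low }j\}.$$
The second problem is
$$\min_{\alpha\in\mathcal A_m}\int_0^\infty\Big(|\alpha^{(m)}|_c^2+2\rho_-(\alpha)\Big). \tag{9}$$
It has at most one minimiser, by strict convexity. Section VI shows that the minimiser exists and has compact support.

## IV. The optimal cost and the two approximate problems

In this section $n=\gamma^{1/M}\to\infty$, and $N$ is an integer depending on $\gamma$.

A lower bound is derived first. Suppose that $N/n\to\infty$, $\|Q\|_1\le L$ and $\|\Gamma_N\Psi\|_1\le\gamma$. We claim that
$$\liminf n\|\Gamma_Ne\|_2^2\ge\Lambda. \tag{10}$$
Put $e'=\Gamma_Ne$. We may assume that the lower limit is finite, and pass to a subsequence attaining it. The step functions $s\mapsto n\zeta_j^{\lfloor ns\rfloor}e'[\lfloor ns\rfloor]$ are then bounded in $L_2$, and may be assumed to have weak limits $f_j$. Pair $e'$ with $\pi_t(\phi(t/n))$, where $\phi$ is continuous, $X$-valued and compactly supported. The Cauchy–Schwarz inequality and lemma 1(c) give
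$$\int\sum_j|f_j|^2\le\lim n\|e'\|_2^2. \tag{11}$$

Sum (5) $m_j$ times from $-\infty$. For $t\le N/2$, the contribution of $e-e'$ is $O(\gamma\vartheta^{N/2})=o(1)$. The sequence $\zeta_j^tH_j^*e'/c_j$ is $O(\|e'\|_2\vartheta^{|t|})$ for $t<0$. Rescaled as above, it converges weakly to $f_j/H_j(\zeta_j)$, because shifts by $k/n$ do not alter weak limits. Therefore, locally uniformly on $(0,\infty)$,
$$\frac{a_j[\lfloor ns\rfloor]}{n^{m_j-1}}\to\alpha_j(s)=\frac{v_js^{m_j-1}}{(m_j-1)!}+\int_0^s\frac{(s-s')^{m_j-1}}{(m_j-1)!}\frac{f_j(s')}{H_j(\zeta_j)}\,ds'.$$
Let $\alpha$ collect the components with $m_j=M$. By (7) and lemma 1(b), $\Psi[t]=n^{M-1}(\pi_t(\alpha(t/n))+o(1))$ locally uniformly for $t/n\in(0,\infty)$. Lemma 1(c) gives $\int\rho(\alpha)\le1$. Thus $\alpha$ is feasible in (8), and (11) proves (10).

For the upper bound, take a smooth compactly supported $\alpha\in\mathcal A_M$ which equals $v^Ms^{M-1}/(M-1)!$ near $0$ and has $\int\rho(\alpha)<1$. Such functions suffice for the infimum (8). Indeed, interpolation on unit intervals gives $\mathcal A_M\subset W^{M,2}$. The difference of two members of $\mathcal A_M$, extended by zero, lies in $W^{M,2}(\mathbb R)\cap L_1$. It can be translated, cut off and mollified, and a small rescaling then makes the constraint strict.

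By partial fractions, the Taylor coefficients of $F/U$ are
$$Q_0[t]=q[t]+\sum_jp_j(t)\zeta_j^{-t}.$$
Here $q$ decays exponentially, and $p_j$ is a polynomial of degree $m_j-1$ with leading coefficient $-v_j/(V_1(\zeta_j)(m_j-1)!)$. Define the real polynomial $Q$ by
$$Q[t]=(\Gamma_{\lfloor n\rfloor}q)[t]+\sum_jp_j(t)\,b_j(t/n_j)\,\zeta_j^{-t},\qquad t\ge0. \tag{12}$$
If $m_j=M$, take $n_j=n$ and $b_j(s)=(M-1)!\,\alpha_j(s)/(v_js^{M-1})$. Otherwise let $b_j$ be one fixed real smooth compactly supported function equal to $1$ near $0$, and take $n_j=n'$, where $n'/n\to\infty$ and $n'\le n\log n$.

Now $e=U(Q_0-Q)$. By (1), the $j$-th term of this expression is the polynomial $H_jV_1$ applied to
$$\zeta_j^{-t}\nabla^{m_j}\big(p_j(t)(1-b_j(t/n_j))\big).$$
This sequence is $O(1/n_j)$ and has $O(n_j)$ nonzero samples. The terms with $m_j<M$ therefore have $l_2$-norm $o(n^{-1/2})$. Taylor expansion of the others gives
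$$e[t]=\frac1n\sum_{m_j=M}H_j(\zeta_j)\alpha_j^{(M)}(t/n)\zeta_j^{-t}$$
up to an error of $l_2$-norm $o(n^{-1/2})$. Likewise $\Psi[t]=n^{M-1}\pi_t(\alpha(t/n))$ up to an error of $l_1$-norm $O((n\log n)^{M-1})=o(\gamma)$. By lemma 1(c),
$$n\|e\|_2^2\to\int|\alpha^{(M)}|_c^2,\qquad \|\Psi\|_1/\gamma\to\int\rho(\alpha)<1.$$
Together with (10) and lemma 2, this establishes the first result.

*Proposition 1:* $g(\gamma)\sim\Lambda\gamma^{-1/M}$ as $\gamma\to\infty$.

The two approximate problems of [10], [11] are as follows. The upper value $\mu_{+N}$ is (3) restricted to $\deg Q\le N$. The lower value is
$$\mu_{-N}=\inf\{\|\Gamma_N\Phi\|_2^2:\ \|\Gamma_N\Psi\|_1\le\gamma,\ \|Q\|_1\le L\}.$$
They satisfy $\mu_{-N}\le\mu\le\mu_{+N}$.

Let $N/n\to\infty$. With $n'=\min(\sqrt{nN},n\log n)$, the polynomial (12) eventually has degree at most $N$. Hence $\limsup n(\mu_{+N}-\mu_\infty)\le\Lambda$. In the lower problem $\|e\|_2=O(\gamma)$. The relations $\Phi_0\perp Be$ and $e=B^*(Be)$ then give
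$$\|\Gamma_N\Phi\|_2^2\ge\mu_\infty+\|\Gamma_NBe\|_2^2-C\gamma\vartheta^N,\qquad \|\Gamma_{\lfloor N/2\rfloor}e\|_2\le\|\Gamma_NBe\|_2+C\gamma\vartheta^{N/2}.$$
So (10) yields $\liminf n(\mu_{-N}-\mu_\infty)\ge\Lambda$.

Let $N/n\to0$ instead. Then $Q=\Gamma_NQ_0$ has $l_1$-norm $o(\gamma)$ and satisfies $\Gamma_N\Phi=\Gamma_N\Phi_0$, so eventually $\mu_{-N}\le\mu_\infty$. If $\deg Q\le N$, then $e(\zeta_1)=F(\zeta_1)\neq0$ and $e$ agrees with $F$ beyond $N+\deg U$. The Cauchy–Schwarz inequality gives $\|e\|_2^2\ge1/(C(N+1))$. Both approximations thus have the same threshold.

*Proposition 2:* Let $\gamma\to\infty$. If $N\gamma^{-1/M}\to\infty$, then $(\mu_{\pm N}-\mu_\infty)/g(\gamma)\to1$. If $N\gamma^{-1/M}\to0$, then $(\mu_{+N}-\mu_\infty)/g(\gamma)\to\infty$, and eventually $\mu_{-N}\le\mu_\infty$.

## V. The dual variables and the tail energy

By lemma 2, coefficientwise compactness and Fatou's lemma, (3) has a minimiser. It is unique by strict convexity. From now on $Q$, $\Psi$, $e$ and $a_j$ refer to it.

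The function $g$ is convex and tends to zero. It is positive because $e(\zeta_1)=F(\zeta_1)\ne0$. Any subgradient of $g$ at $\gamma$ is therefore of the form $-2\varepsilon$ with $\varepsilon>0$. The number $2\varepsilon$ is the shadow price of the $l_1$ constraint. Comparison with the chords from $\gamma$ to $(1\pm\delta)\gamma$, for small $\delta$, and proposition 1 give
$$2\varepsilon\sim\frac\Lambda M\gamma^{-1-1/M}. \tag{13}$$

The subgradient inequality shows that $\|\Psi\|_1=\gamma$ and that $Q$ minimises $\|e\|_2^2+2\varepsilon\|\Psi\|_1$ over $l_1$. Both terms are convex and continuous. Hence there is $\sigma\in l_\infty$, with $|\sigma[t]|\le1$ and $\sigma[t]\Psi[t]=|\Psi[t]|$, such that $U^*e+\varepsilon V_1^*\sigma$ vanishes for $t\ge0$. This sequence is supported on a fixed finite set of negative times, and is bounded uniformly for large $\gamma$. Applying the filter $1/V_1^*$ and using $e=H\Psi-R$, we obtain
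$$K\Psi+\varepsilon\sigma=r,\qquad |r[t]|\le C\vartheta^{|t|}. \tag{14}$$
In particular $\sigma[t]\to0$, so $\Psi$ is a polynomial. This is the familiar duality argument for a finite impulse response [7], [9]. Let $D=D(\gamma)$ be the degree of $\Psi$.

To estimate $D$, let $P=\prod_j(1-\lambda/\zeta_j)^{m_j}$. Then $K=P^*GP$, where the filter $G$ is strictly positive on the circle. For $T\ge0$ define the tail energy
$$E(T)=\min\{\|Py\|_2^2+\varepsilon\|y\|_1:\ y[t]=\Psi[t]\text{ for }t\ge T\}, \tag{15}$$
where $y$ ranges over real summable two-sided sequences. The minimum is attained, again by Fatou's lemma. Since $P\Psi=(P/H)(R+e)$ and $\varepsilon\gamma\to0$, we have $E(T)\le C$. In particular $\|y\|_1\le C/\varepsilon$ for a minimiser.

Put $h=\lceil\log^2(1/\varepsilon)\rceil$, and write $O(\varepsilon^\infty)$ for a quantity which is $O(\varepsilon^k)$ for every $k$. For a fixed filter $A$ and a minimiser $y$ of (15),
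$$\sum_{t\ge T+h/4}\big(|(Ay-A\Psi)[t]|+|r[t]|\big)=O(\varepsilon^\infty), \tag{16}$$
uniformly in $T$.

The effect of a cut-off $\chi$ is examined next. Expanding $\lambda^k=(1-\nabla)^k$ gives the identity
$$P(\chi y)-\chi Py=\sum_{i=1}^{\deg P}\big((-\nabla)^i\chi\big)\,P_iy,\qquad P_i=\lambda^iP^{(i)}/i!. \tag{17}$$
Let $A$ be a filter. Put $k=m+1$ if $A$ vanishes at all low $\zeta_j$, and $k=m$ otherwise. Then for every $\delta>0$ and $\ell\ge1$,
$$\sum_{i\ge1}\ell^{-2i}\|P_iAy\|_2^2\le\delta\|Py\|_2^2+C_\delta\,\ell^{-2k-1}\|y\|_1^2. \tag{18}$$
To see this, use Parseval's identity and fix $b\ge1$. At points of the circle at distance at least $b/\ell$ from all the $\zeta_j$, Leibniz' rule gives $\ell^{-i}|P_iA|\le C|P|/b$. The remaining points form a set of measure $O(b/\ell)$. On it $|y(\lambda)|\le\|y\|_1$ and $\ell^{-i}|P_iA|\le C_b\ell^{-k}$, since $P_i$ vanishes to order at least $\max(m_j-i,0)$ at $\zeta_j$. Taking $b$ large proves (18).

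Fix a smooth nondecreasing function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $\ell\ge h$, let $\phi[t]$ be its value at $(t-T)/\ell$, and put $\chi=\phi^2$. Let $y$ attain $E(T)$, put $u=Py$, and let $z$ be the left side of (17). Pairing (14) with $\chi\Psi=\chi y$ and using (16) gives
$$\varepsilon\|\chi y\|_1+\langle Gu,\chi u+z\rangle=O(\varepsilon^\infty).$$
By lemma 1(a) and the positivity of $G$,
$$\langle Gu,\chi u\rangle\ge\langle G(\phi u),\phi u\rangle-C\|u\|_2^2/\ell\ge\|\chi u\|_2^2/C-C\|u\|_2^2/\ell.$$
The sequence $\chi y$ is admissible for $E(T+\ell)$, so
$$E(T+\ell)\le C\big(\|u\|_2^2/\ell+\|u\|_2\|z\|_2+\|z\|_2^2\big)+O(\varepsilon^\infty). \tag{19}$$

The term $z$ can be bounded in two ways. Since $|\nabla^i\chi|\le C\ell^{-i}$, the first is (18) with $A=1$. For the second, put
$$Y=1-\sum_{j\text{ low}}W_j.$$
This is a real self-adjoint filter which vanishes at all low $\zeta_j$. Insert $y=Yy+\sum_{\rm low}W_jy$ in (17). The part $Yy$ is covered by (18) with $k=m+1$. In the other parts, (16) allows $W_jy$ to be replaced by $\zeta_j^{-t}a_j$. The sequence $\nabla^i\chi$ has $O(\ell)$ nonzero samples, and $P_i$ is divisible by $(1-\lambda/\zeta_j)^{\max(m-i,0)}$. By (1), these parts have squared norm at most $CZ(T,\ell)+O(\varepsilon^\infty)$, where
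$$Z(T,\ell)=\sum_{j\text{ low}}\ \sum_{i=0}^{m-1}\ell^{1-2(m-i)}\sup_{t\ge T}|\nabla^ia_j[t]|^2.$$
Applying Young's inequality in (19), and then these bounds with a sufficiently small parameter in (18), leads to the following proposition.

*Proposition 3:* For every $\delta>0$ there is $C_\delta$ such that, for all sufficiently large $\gamma$, all $T\ge0$ and all $\ell\ge h$,
$$E(T+\ell)\le\delta E(T)+C_\delta\frac{E(T)^2}{\varepsilon^2\ell^{2m+1}}+\varepsilon^3, \tag{20}$$
$$E(T+\ell)\le\delta E(T)+C_\delta\frac{E(T)^2}{\varepsilon^2\ell^{2m+3}}+C_\delta Z(T,\ell)+\varepsilon^3. \tag{21}$$

Take $\delta=1/8$ in (20). If $E(T)\le\eta$ and $\eta\ge4\varepsilon^3$, then $E(T+\ell)\le\eta/2$ for
$$\ell=\max\{h,(8C_\delta\eta/\varepsilon^2)^{1/(2m+1)}\}.$$
Starting from $\eta=E(T)$, after $O(\log(1/\varepsilon))$ halvings we reach a time $T'$ with $E(T')\le4\varepsilon^3$. Let $y$ attain $E(T')$. For $t\ge T'+h$, (14) and (16) give
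$$\varepsilon|\sigma[t]|\le C\|Py\|_2+O(\varepsilon^\infty)=O(\varepsilon^{3/2}).$$
Thus $|\sigma[t]|<1$, and $\Psi[t]=0$. Adding the step lengths bounds the remaining life of $\Psi$.

*Proposition 4:* For all sufficiently large $\gamma$ and all $T\ge0$,
$$D\le T+C\big(E(T)/\varepsilon^2\big)^{1/(2m+1)}+Ch^2.$$

## VI. The order of the optimal solution

Time is now rescaled by the unknown length $D$. The low amplitudes will be shown to converge to a solution of a rescaled version of (9), whose support ends exactly at $1$.

Let $j$ be low. By (6) and (14), $|\nabla^{2m}a_j[t]|\le C\varepsilon$ for $t\ge h$. For $t\ge D+h$, $a_j$ and its differences are $O(\varepsilon^\infty)$. Summing backwards gives
$$|\nabla^ia_j[t]|\le C\varepsilon(D+1)^{2m-i},\qquad t\ge h,\quad 0\le i\le2m. \tag{22}$$
The last term of (5) is $O(\|e\|_2)$ for $t\ge0$ and $O(\|e\|_2\vartheta^{|t|})$ for $t<0$. Also $h\|e\|_2\to0$, by proposition 1 and (13). Summing (5) forwards gives
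$$\nabla^{m-1}a_j[h]=v_j+o(1),\qquad \nabla^ia_j[h]=O(h^m)\quad(i<m-1). \tag{23}$$
Since $v_j\ne0$, (22) and (23) imply $\varepsilon D^{m+1}\ge1/C$. In particular every power of $h$ is $o(D)$.

Take any sequence $\gamma\to\infty$. By (22), the Arzelà–Ascoli theorem and weak* compactness, it has a subsequence along which
$$\frac1{\varepsilon D^{m+1}}\to\kappa\in[0,\infty),\qquad \frac{\nabla^ia_j[h+\lfloor Ds\rfloor]}{\varepsilon D^{2m-i}}\to\alpha_j^{(i)}(s)\quad(j\text{ low}). \tag{24}$$
The second limit is uniform on $[0,\infty)$ for $i<2m$, and weak* for $i=2m$. The $X_m$-valued function $\alpha$ belongs to $W^{2m,\infty}$ and vanishes on $[1,\infty)$. By (23),
$$\alpha^{(i)}(0)=0\quad(i<m-1),\qquad \alpha^{(m-1)}(0)=\kappa v^m. \tag{25}$$

The next step shows that the low amplitudes control the whole tail energy on this time scale. Put $\nu=\varepsilon D^{2m+1}$ and $\bar\alpha(s)=\max_{i<m}\sup_{[s,\infty)}|\alpha^{(i)}|_c$. We claim that, for $0<s<s'<1$,
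$$\limsup\frac{E(s'D)}{\varepsilon\nu}\le C_{s,s'}\,\bar\alpha(s)^2. \tag{26}$$
Fix $\beta$ with $2/(2m+3)<\beta<1/(m+1)$. Put $\ell_k=2^{-k}(s'-s)D$ and $t_k=sD+\ell_k$, so that $t_{k-1}=t_k+\ell_k$ and $t_0=s'D$. Let $k_*$ be the largest $k$ with $\ell_k\ge\varepsilon^{-\beta}$. Then $2^{k_*}$ exceeds a fixed positive power of $1/\varepsilon$. We can therefore fix $\delta$ so small that $2\delta\le2^{-2m}$ and, eventually, $(2\delta)^{k_*}\le\varepsilon^3$.

For $1\le k\le k_*$, apply (21) with $T=t_k$ and $\ell=\ell_k$. Its quadratic term is eventually at most $\delta E(t_k)$, because $E\le C$ and $\beta(2m+3)>2$. Estimating $Z$ by (24) gives
$$E(t_{k-1})\le2\delta E(t_k)+C_{s,s'}2^{(2m-1)k}\,\varepsilon\nu\,\big(\bar\alpha(s)^2+o(1)\big),$$
uniformly in $k$. Iteration from $k_*$ down to $1$ produces a convergent geometric series and a remainder $O(\varepsilon^3)=o(\varepsilon\nu)$. This proves (26).

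If $\alpha$ vanished on $[s,\infty)$ for some $s\in(0,1)$, then (26) and proposition 4 would give $D\le s'D+o(D)$ with $s'<1$. This is impossible, so
$$\max\operatorname{supp}\alpha=1. \tag{27}$$

It remains to identify $\alpha$. Along a further subsequence, $\zeta_j^{\lfloor Ds\rfloor}\sigma[\lfloor Ds\rfloor]$ converges weak* to a function $S_j(s)$ for every $j$. By (6) and (14),
$$(-1)^mc_j\alpha_j^{(2m)}=-S_j\qquad(j\text{ low}). \tag{28}$$
For high $j$, pair (6) with $\psi(t/D)$, where $\psi\in C_c^\infty(0,\infty)$, and sum by parts. Since $\|a_j\|_1\le C/\varepsilon$ and $m_j\ge m+1$,
$$\frac1D\sum_t\psi(t/D)\zeta_j^t\sigma[t]=O(\varepsilon^{-2}D^{-2m-3})+O(\varepsilon^\infty)\to0.$$
Thus $S(s)\in X_m$ almost everywhere. Pairing $\sigma$ with $\psi(t/D)\pi_t(a)$ for $\psi\ge0$, and using lemma 1(c), gives $S(s)\cdot a\le\rho(a)$ for all $a\in X$. Consequently, almost everywhere,
$$S(s)\cdot a\le\rho_-(a)\qquad\text{for all }a\in X_m. \tag{29}$$

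To prove equality at $a=\alpha(s)$, fix $\psi=\phi^2$ with real $\phi\in C_c^\infty(0,\infty)$. Both are regarded as sequences by evaluation at $t/D$. Choose $s_0\in(0,1)$ strictly to the left of their support, let $y$ attain $E(s_0D)$, and put $u=Py$. By (26),
$$\|y\|_1=O(\nu),\qquad \|u\|_2^2=O(\varepsilon\nu). \tag{30}$$
Split $\Psi=\Psi_{\rm lo}+\Psi_{\rm hi}$, where $\Psi_{\rm hi}=Y^{2m}\Psi$. By lemma 1(b), locally uniformly for $t/D\in(0,\infty)$,
$$\Psi_{\rm lo}=(1+Y+\dots+Y^{2m-1})\sum_{j\text{ low}}\zeta_j^{-t}a_j=\varepsilon D^{2m}\big(\pi_t(\alpha(t/D))+o(1)\big). \tag{31}$$
Hence $\nu^{-1}\langle\sigma,\psi\Psi_{\rm lo}\rangle\to\int\psi\,S\cdot\alpha$.

For the other part, (14) and (16) give
$$\varepsilon\langle\sigma,\psi\Psi_{\rm hi}\rangle=-\langle Gu,\psi Y^{2m}u\rangle-\langle Gu,z\rangle+O(\varepsilon^\infty),$$
where $z=P(\psi Y^{2m}y)-\psi PY^{2m}y$. By lemma 1(a), $\langle Gu,\psi Y^{2m}u\rangle$ differs by $O(\varepsilon\nu/D)$ from $\langle G(\phi Y^mu),\phi Y^mu\rangle\ge0$. By (17), (18) with $k=m+1$, and (30),
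$$\|z\|_2^2\le C\delta\,\varepsilon\nu+C_\delta\,\varepsilon\nu/D^2$$
for every $\delta>0$. Hence $\langle Gu,z\rangle=o(\varepsilon\nu)$. Since $\sigma[t]\Psi[t]=|\Psi[t]|$, we conclude that
$$\limsup\nu^{-1}\|\psi\Psi\|_1\le\int\psi\,S\cdot\alpha. \tag{32}$$

For the opposite estimate, let $P_{\rm hi}=\prod_{j\text{ high}}(1-\lambda/\zeta_j)^{m_j}$. The quotient $P_{\rm hi}Y^{2m}/P$ is a filter. Fix a large integer $J$, and cover the support of $\psi(t/D)$ by $O(D/J)$ consecutive blocks of length $J$. By (16) and (30), the $l_1$-norm of $P_{\rm hi}\Psi_{\rm hi}$ on their union is $O(\sqrt{D\varepsilon\nu})=O(\nu/D^m)$.

On each block, replace $\Psi_{\rm hi}$ by the solution of the recurrence $P_{\rm hi}x=0$ having the same first $\deg P_{\rm hi}$ values. As $J$ is fixed, the total $l_1$ error is $o(\nu)$. On the block starting at $t_0$, this solution has the form $\varepsilon D^{2m}\pi_t(b((t-t_0)/J))$. Here $b$ is an $X$-valued polynomial of degree less than $M$ whose low components vanish.

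The pairs $(a,b)$, with $a\in X_m$ and $b$ such a polynomial, form a finite dimensional space normed by $\int_0^1\rho(a+b)$. Lemma 1(c), applied on its unit sphere, gives
$$\frac1J\sum_{k=0}^{J-1}|\pi_{t_0+k}(a+b(k/J))|\ge(1-\delta_J)\int_0^1\rho(a+b)\ge(1-\delta_J)\rho_-(a),$$
where $\delta_J\to0$ independently of $a$, $b$ and $t_0$. Take $a=\alpha(t_0/D)$, use (31), and sum over the blocks, weighting each by the minimum of $\psi$ on it. Letting $\gamma\to\infty$ and then $J\to\infty$ yields
$$\liminf\nu^{-1}\|\psi\Psi\|_1\ge\int\psi\,\rho_-(\alpha). \tag{33}$$

By (29), (32) and (33), $S\cdot\alpha=\rho_-(\alpha)$ almost everywhere. Let $\alpha+\eta$ be any competitor in (9) with the initial data (25). Then $\rho_-(\alpha+\eta)-\rho_-(\alpha)\ge S\cdot\eta$. Integration by parts with (28) shows that the cost of $\alpha+\eta$ exceeds that of $\alpha$ by at least
$$\int|\eta^{(m)}|_c^2-2\int S\cdot\eta+2\int S\cdot\eta=\int|\eta^{(m)}|_c^2. \tag{34}$$
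So $\alpha$ is the unique minimiser for these data. If $\kappa=0$, this forces $\alpha=0$, contrary to (27). Hence $\kappa>0$.

Put $\tau=\kappa^{-1/(m+1)}$. The substitution $\alpha\mapsto\tau^{2m}\alpha(\cdot/\tau)$ multiplies the cost by $\tau^{2m+1}$ and turns (25) into the data of $\mathcal A_m$. It therefore produces the unique minimiser of (9), whose support ends at $\tau$ by (27). It follows that $\tau$ does not depend on the subsequence, and $\varepsilon D^{m+1}\to\tau^{m+1}$.

Finally, $Q=(T_1-\Psi)/V_1$ and the corresponding controller are obtained from $\Psi$ by invertible linear fractional maps with fixed rational coefficients. Such maps change the McMillan degree by a bounded amount. Combining these facts with proposition 1 and (13) gives the main result.

*Proposition 5:* Assume (A1)–(A3). The constant $\Lambda$ in (8) is positive and finite. Problem (9) has a unique minimiser, whose support has a right endpoint $\tau\in(0,\infty)$. Problem (3) has a unique minimiser, whose $l_1$ channel is a polynomial of degree $D(\gamma)$. As $\gamma\to\infty$,
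$$\mu(\gamma)-\mu_\infty\sim\Lambda\gamma^{-1/M},\qquad D(\gamma)\sim\tau\Big(\frac{2M}\Lambda\Big)^{\frac1{m+1}}\gamma^{\frac{M+1}{M(m+1)}}.$$
The optimal Youla parameter and the optimal controller have order $D(\gamma)+O(1)$.

## VII. Undamped plants

Consider the plant $\lambda/P$, with all poles on the unit circle and a disturbance at its input. Let $\Psi$ and $\Phi$ be the maps from the disturbance to the output and to the control, respectively. The achievable pairs are
$$\Psi=\lambda-\lambda^2Q,\qquad \Phi=P-1-\lambda PQ.$$
Here $\mu_\infty=0$ and $F=(P-1)/\lambda$, so $|F(\zeta_j)|=1$. Thus (A1)–(A3) always hold.

Let $0<\theta<\pi$. For a rigid body with one flexible mode, $P=(1-\lambda)^2(1-2\lambda\cos\theta+\lambda^2)$. The optimal cost is then of order $\gamma^{-1/2}$, and the optimal controller has order proportional to $\gamma^{3/4}$. Without the flexible mode, the cost has the same exponent but the order grows only as $\gamma^{1/2}$.

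For the oscillator $P=1-2\lambda\cos\theta+\lambda^2$, the constants can be computed. Here $M=m=1$, $|v|_c^2=2$ and $\pi_t(v)=\sin(t\theta)/\sin\theta$. If $\theta/\pi$ is irrational, the mean of $|\sin(t\theta+\varphi)|$ is $2/\pi$ for every phase $\varphi$. If $\theta/\pi$ has reduced denominator $q$, the mean has period $\pi/q$ in $\varphi$, and equals
$$\frac{\cos(\varphi-\pi/(2q))}{q\sin(\pi/(2q))},\qquad 0\le\varphi\le\pi/q.$$
In both cases the minimum is attained at $\varphi=0$. Denote it by $\omega(\theta)$. Then $\rho(v)=\omega(\theta)/\sin\theta$, and $\rho(a)\ge\rho(v)|a|_c/|v|_c$ for all $a\in X$.

Replacing $\alpha$ by $v|\alpha|_c/|v|_c$ therefore increases neither integral in (9), and the problem becomes scalar. The calculation (34) verifies that its solution is
$$\alpha(s)=v\,(1-s/\tau)_+^2,\qquad \tau^2=4/\rho(v).$$
This function has $\int|\alpha'|_c^2=8/(3\tau)$ and $\int\rho(\alpha)=\rho(v)\tau/3$. It minimises the first integral subject to its own value of the second, so rescaling gives $\Lambda=8\rho(v)/9$. Proposition 5 takes the following form.

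*Proposition 6:* For the oscillator with fixed $\theta\in(0,\pi)$, as $\gamma\to\infty$,
$$\mu(\gamma)\sim\frac{8\,\omega(\theta)}{9\gamma\sin\theta},\qquad D(\gamma)\sim\frac{3\gamma\sin\theta}{\omega(\theta)},$$
where
$$\omega(\theta)=\begin{cases}2/\pi,&\theta/\pi\text{ irrational},\\[2pt] q^{-1}\cot(\pi/(2q)),&\theta/\pi\text{ rational with reduced denominator }q.\end{cases}$$

The number $q^{-1}\cot(\pi/(2q))$ is less than $2/\pi$ and tends to $2/\pi$. Both constants are therefore discontinuous exactly at the rational multiples of $\pi$. For instance, the optimal order is asymptotic to $6\gamma$ at $\theta=\pi/2$, but to about $4.71\gamma$ at nearby irrational multiples of $\pi$.

## VIII. Conclusions

Under (A1)–(A3), the cost, the shadow price and the order of the mixed $H_2/l_1$ optimal controller obey exact power laws for large $\gamma$. The cost constant involves the restriction of the averaged norm $\rho$ to the zeros of highest multiplicity. The order constant also involves its quotient on the zeros of lowest multiplicity, because on the longest time scale the other modes can be adjusted at negligible cost. When the multiplicities differ, the two approximate problems determine the excess cost to small relative error long before their length reaches the optimal order. Multivariable problems, and data for which (A3) fails, are not covered by these results.
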